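# Robustifying Learning-Augmented Caching with Sizes and Costs in Constant Time per Request

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized caching, pages differ in size and in miss cost, and the cache has capacity $k$. The optimal randomized competitive ratio is $\Theta(\log k)$, but the known algorithms that attain it update a fractional variable for every cached page. This makes them expensive safeguards for learned policies. We present Doze, an $O(\log k)$-competitive algorithm that takes $O(1)$ expected amortized time per request. Both bounds are optimal up to constant factors, and their combination is new even for weighted paging. The result holds with mandatory or optional admission, for costs of up to $\operatorname{polylog}(k)$ bits. For an arbitrary maximum cost $C$, the ratio gains an additive $O((\log\log C)^5)$. With $O(1)$ overhead per request, Doze makes any learning-augmented caching algorithm $O(\varepsilon^{-1}\log k)$-robust while increasing its excess over the optimum by a factor of at most $1+\varepsilon$. In particular, $1$-consistency and smoothness are preserved.

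## 1 Introduction

In *generalized caching*, each page has a size and a cost, and the cached pages may have total size at most $k$. A request to an absent page incurs that page's cost, and the goal is to minimize the total cost. Unit sizes give *weighted paging*, and unit sizes and costs give classical *paging*. The general model describes web caches and content delivery networks, which may also decline to store a requested page.

The competitive ratios are well understood. The best deterministic ratio is $k$ [7, 25]. No randomized algorithm beats the harmonic number $H_k$, even for paging [14]. A matching $O(\log k)$ bound was proved for weighted paging by Bansal, Buchbinder and Naor [2], and for generalized caching by Adamaszek, Czumaj, Englert and Räcke [1].

*Learning-augmented algorithms* use predictions to improve on these bounds [19]. They are judged by their ratio under perfect predictions (*consistency*), under arbitrary predictions (*robustness*), and as a function of the error (*smoothness*). Chen et al. [8] stress a further requirement: the safeguard runs on every request, so it must be cheap. Their framework Guard gives paging algorithms logarithmic robustness with constant overhead. They name more general caching models, including variable sizes and optional admission, as a direction for future work. This paper addresses those models.

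### 1.1 Related Work

**Methods for uniform pages** can be very fast. Marker [14] is $O(\log k)$-competitive in constant time, and OnlineMin [6] is $H_k$-competitive in $O(\log k/\log\log k)$ time. Sadek and Eliáš [21] combine $1$-consistency with $O(\log k)$-robustness. Guard [8] achieves robustness $2H_{k-1}+2$ with $O(1)$ overhead. The robustness was later improved to $H_k+O(1)$ [9], and then to $H_k$ together with optimal smoothness [22]. All of these results assume equal sizes and costs.

**Methods for sizes and costs** give up either speed or the optimal ratio. GreedyDual-Size and Landlord [7, 25] need only a priority queue, but their ratio is $k$. Irani [17] obtains ratio $O(\log^2 k)$ when costs are all equal or are equal to sizes. For general costs, the polylogarithmic ratios of [1, 2, 3] come from solving a linear program online and rounding it through a distribution over cache states. Bansal, Naor and Talmon [5] avoid this distribution for weighted paging, with ratio $O(\log^2 k)$. Coester and Cosson [12] obtain polynomial time for the more general $k$-server problem. To our knowledge, no $O(\log k)$-competitive algorithm with $o(k)$ time per request was known, even for weighted paging.

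**Switching methods** [11, 14, 24] simulate a learned policy alongside a competitive one. They apply widely, but they inherit the running time of the competitive algorithm.

The question is therefore: *Can a cache with sizes and costs have logarithmic robustness, keep the guarantees of its learned policy, and spend only constant additional time per request?*

### 1.2 Our Contributions

Let $C$ be the maximum cost, and put

$$\Lambda=\log k+(\log\log 4C)^5 .$$

Then $\Lambda=O(\log k)$ whenever costs have $\operatorname{polylog}(k)$ bits, and even when they have $2^{(\log k)^{1/5}}$ bits.

**A New Algorithm.** *Doze is $O(\Lambda)$-competitive for generalized caching and takes $O(1)$ expected amortized time per request* (Theorems 4.4 and 4.8). It uses no predictions and no extra cache capacity, and its guarantee has no additive term.

**A Robustification Framework.** For every online algorithm A and every $\varepsilon\in(0,1]$, the algorithm Doze&A has $O(1)$ expected amortized overhead and satisfies

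$$\mathrm{Doze\&A}-\mathrm{OPT}\le(1+\varepsilon)(\mathrm A-\mathrm{OPT}),\qquad \mathbb E[\mathrm{Doze\&A}]\le O(\Lambda/\varepsilon)\cdot\mathrm{OPT}$$

(Theorem 4.9). This follows from the first result by a switching argument.

*Table 1: Algorithms that handle general costs. The entries $\Omega(k)$ refer to the published procedures, which may update every cached page on one request.*

| Algorithm | Sizes | Ratio | Time per request |
|---|---|---|---|
| GreedyDual-Size [7, 25] | arbitrary | $k$ | $O(\log k)$ amortized |
| Bansal, Buchbinder, Naor [2] | unit | $O(\log k)$ | $\Omega(k)$ |
| Adamaszek et al. [1] | arbitrary | $O(\log k)$ | $\Omega(k)$ |
| **Doze** | arbitrary | $O(\Lambda)$ | $O(1)$ expected amortized |

## 2 Preliminaries

Let $k\ge2$. Page $p$ has an integer size $s_p\in[1,k]$ and an integer cost $c_p\in[1,C]$. The cache starts empty and serves requests $p_1,\dots,p_n$. A request to an absent page $p$ is a *miss* and costs $c_p$. Only the requested page may be loaded, and evictions are free. Under *mandatory admission*, $p_t$ must be cached after request $t$. Under *optional admission*, it need not be.

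We write OPT for a fixed optimal offline solution under the same admission rule, and we use the name of an algorithm for its cost. Requests and predictions are fixed independently of our random choices. An algorithm A is $\alpha$-competitive if $\mathbb E[\mathrm A]\le\alpha\cdot\mathrm{OPT}$ on every input. It is $\alpha$-consistent if this holds under perfect predictions, and $\alpha$-robust if it holds under all predictions.

The $\Omega(\log k)$ lower bound of [14] applies to both admission rules, since for unit pages a miss without admission can be simulated by two loads. Let $D$ be the total cost of the distinct pages requested. Every first request misses, so $D\le\mathrm{OPT}$.

Running times refer to a word RAM with multiplication. A word holds a page name and has $\Omega(\log(nkC))$ bits. We use two standard facts: a dictionary supports operations in $O(1)$ expected amortized time, and the highest or lowest set bit of a word can be found in $O(1)$ time [16]. Logarithms are to base two.

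Page $p$ has *cost class* $\lfloor\log c_p\rfloor$ and *size class* $\lfloor\log s_p\rfloor$. There are $I=\lfloor\log C\rfloor+1$ cost classes and $J=\lfloor\log k\rfloor+1$ size classes. A *cell* $g=(i_g,j_g)$ consists of a cost class and a size class. The cells of size class $j$ form *row* $j$. The *nominal cost* of $g$, and of each of its pages, is $2^{i_g}$. We fix two parameters:

- $N=2^h$ is the least power of two that is at least $IJ$.
- $\rho$ is the least power of two that is at least $\sqrt J+h^4$.

Since $h=O(\log J+\log I)$, we have

$$\rho h=O(J+h^5)=O(\Lambda),\qquad \log\rho=O(h).\tag{1}$$

## 3 Stable Sampling of Cells

We first develop two rules for selecting the cells from which pages may be evicted. In this section, each cell $g$ holds $m_g$ *atoms*, numbered $1,\dots,m_g$, where $0\le m_g<N$. An atom represents probability $1/N$.

Each rule is a function of the vector $m$ and a random seed that is drawn once. All statements concern vectors fixed independently of the seed. Under both rules, changing a cheap cell never affects a more expensive one.

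### 3.1 Row Sampling

The first rule finds many small pages. It is systematic sampling [20] in order of cost, an ordering also used in the rounding schemes of [1, 2, 3].

Draw $\theta$ uniformly from $\{0,\dots,N-1\}$. List the atoms of each row by decreasing cost class. *Row sampling* selects every cell that has an atom at a position congruent to $\theta$ modulo $N$. Let $M_j$ be the number of atoms in row $j$.

**Lemma 3.1.** *Row sampling selects $g$ with probability $m_g/N$, and it always selects at least $\lfloor M_j/N\rfloor$ cells in row $j$. If $m_g$ changes by one, the cells that cease to be selected have expected total nominal cost at most $2\cdot2^{i_g}/N$.*

*Proof.* Each cell occupies an interval of fewer than $N$ positions, which gives the first two claims. A change to $m_g$ affects only cells in the same row with cost class at most $i_g$. Each of their intervals loses at most one position. The expected cost is therefore at most $\sum_{u\le i_g}2^u/N$. ∎

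### 3.2 Chain Sampling

The second rule finds one large page. Sampling directly from the largest atoms does not suffice: cheap atoms can repeatedly move the size threshold and change which expensive cell is selected. We instead process the cost classes from expensive to cheap, replacing the sample only when it becomes too small.

Rank all atoms by decreasing size class, breaking ties by cost class and then by increasing atom number. Append $N$ dummy atoms of cost class $I$, which belong to no cell. For $0\le u\le I$, define:

- $T_u$, the first $N$ atoms in this ranking among those of cost class at least $u$;
- $Z_u$, the atoms of $T_u$ whose cost class is exactly $u$.

For $u<I$ we have $T_u\setminus Z_u\subseteq T_{u+1}$, and hence $|T_{u+1}\setminus T_u|=|Z_u|$.

Independently for each cost class, assign priorities to all its possible atoms by a uniformly random permutation. Let $a_I$ be the dummy of highest priority. For $u=I-1,\dots,0$, set

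$$a_u=\begin{cases}a_{u+1}&\text{if }a_{u+1}\in T_u,\\ \text{the atom of highest priority in }Z_u&\text{otherwise.}\end{cases}$$

*Chain sampling* selects the cells of the non-dummy atoms among $a_0,\dots,a_{I-1}$.

**Lemma 3.2.** *Chain sampling selects $g$ with probability at most $m_g/N$. If $m_g$ changes by one, the cells that cease to be selected have expected total nominal cost at most $8\cdot2^{i_g}/N$.*

*Proof.* Each $a_u$ is uniform on $T_u$, and the old and new chains first differ at any given class with probability at most $2/N$. Appendix A gives the details. ∎

If there are at least $2N$ non-dummy atoms, let $b$ be the size class of the atom of rank $2N$, and put $L=2^b$. Otherwise put $L=0$. The next lemma supplies a large cell and a substitute for it. The substitute is needed because the requested page cannot be evicted under mandatory admission.

**Lemma 3.3.** *Suppose $L>0$. Then $a_0$ belongs to a cell $g$ with $j_g\ge b$. Moreover, some cell $g'\ne g$ with $m_{g'}>0$ and $j_{g'}\ge b$ is selected by chain sampling or satisfies $i_{g'}\le i_g$.*

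*Proof.* Let $B$ be the first $2N$ atoms in the ranking. The first claim follows from $a_0\in T_0\subseteq B$.

Write $i=i_g$. If $a_{i+1}\in B$, take its cell as $g'$. Otherwise, all of $B$ is ranked before $a_{i+1}$. Since $a_{i+1}\in T_{i+1}$, fewer than $N$ atoms of $B$ have cost class above $i$. Also, fewer than $N$ atoms belong to $g$. Thus some atom of $B$ has cost class at most $i$ and lies outside $g$. Take its cell as $g'$. ∎

## 4 Doze: The Algorithm and the Framework

### 4.1 Insights and Overview

Three observations guide the design.

**Observation 1: One counter per cell can replace one variable per page.** Within a cell, sizes and costs agree up to a factor of two. Each cell can therefore run its own phases and evict random unrequested old pages, as Marker [14] and Guard [8] do for the whole cache. It remains to decide how many pages each cell must offer. This number, the cell's *weight*, doubles when space is needed and halves when the set of old pages halves.

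**Observation 2: Fractional weights can be slowed down at additive cost.** Weights below one must be rounded jointly across cells, which is the expensive operation. We let such a weight halve only after $\rho$ halvings of the old pages, and we also slow its growth by a factor of $\rho$. There are only $h$ fractional levels, so this adds $O(\rho h)$ to the competitive ratio. In return, fractional weights change only $O(n/\rho)$ times, and each change may take $O(\rho)$ time. A related use of expensive service and cheap movement appears in unfair metrical task systems [15].

**Observation 3: Growth can be controlled without inspecting the cache.** Following [3], when $\Delta$ units of space are needed, a page of size $s$ and cost $c$ should gain weight at a relative rate proportional to $\min\{1,s/\Delta\}/c$. Following [1], we free this space with either many small pages or one large page. Section 3 gives deterministic lower bounds on the space available in each way. We stop growth using these bounds, so the weights stay independent of the sampling seeds.

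**State.** Each request creates an *item* with the size and cost of its page. The item is *live* until its page is requested again or the algorithm *retires* it. Retired items leave the cache. A live item is initially *resident*. It may later be evicted, in which case it remains live.

Each cell $g$ stores its live items in an *old list* $U_g$ and a *young list* $Y_g$. Whenever an operation leaves $U_g$ empty and $Y_g$ nonempty, all of $Y_g$ moves to $U_g$ in a fresh uniformly random order. This starts a *phase* of $g$, which lasts until $U_g$ is empty again.

The cell also has an integer *height* $z_g\ge-\rho h$, initially $0$. Its weight is $w_g=w(z_g)$, where

$$w(z)=\begin{cases}2^z&z\ge0,\\ 2^{\lceil z/\rho\rceil}&z<0.\end{cases}$$

The cell is *awake* if $w_g\ge1$, that is, if $z_g>-\rho$. Otherwise it is *asleep*. Its *stride* $d_g$ is $1$ when awake and $\rho$ when asleep.

An awake cell has no atoms. A sleeping cell has $m_g=Nw_g-1$ atoms, so it has none at the minimum height. A cell is *selected* if either rule of Section 3 selects it.

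The *quota* of $g$ is $w_g$ if it is awake, $1$ if it is asleep and selected, and $0$ otherwise. An item of $U_g$ is *exposed* if its position in the list is at most the quota.

**Operations.**

- **Insert** adds a new resident item to the young list of its cell.
- **Remove** deletes the live item of the requested page. If that item was in $U_g$, the length of $U_g$ before deletion was a power of two (possibly $1$), and $z_g>-\rho h$, then $z_g$ decreases by one. We call this a *descent*.
- **Tick$(g)$** retires all of $U_g$ and sets $z_g\gets0$ if $z_g\ge0$ and $2w_g>|U_g|$. Otherwise it sets $z_g\gets z_g+d_g$.
- **Wake$(g)$** sets the height of a sleeping cell to $0$.

A *shift* is a change of weight in which the old or new weight is below one. Atoms change only at shifts. Just before a descent or tick shifts $g$, we wake every sleeping cell $g'$ with

$$2^{i_{g'}}\le\frac{2^{i_g}}{4\rho N^2},\tag{2}$$

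in nondecreasing order of cost class. This limits the number of cost classes in which the samples must be recomputed.

**Safety.** Let $s(S)$ be the total size of the live items. While serving page $p$, define the *deficit*

$$\Delta=\begin{cases}s(S)-k&\text{under optional admission,}\\ s(S)+s_p-k&\text{under mandatory admission.}\end{cases}$$

Put

$$V=\sum_{g\text{ awake, nonempty}}w_g2^{j_g}+\sum_j2^j\max\{\lfloor M_j/N\rfloor-1,\,0\}.$$

The state is *safe* if $\Delta\le\min\{k,\max\{V,L\}\}$.

In an unsafe state, $\Delta>0$, so some item is live. A cell is *eligible* if it is asleep or nonempty. With $\delta=\lceil\log\Delta\rceil$, its *price* is

$$e_g=\log d_g+i_g+\max\{0,\delta-j_g\}.$$

Finally, suppose $L>0$ and let $g$ be the cell of $a_0$. The *backup* is a sleeping cell $g'\ne g$ of least cost class subject to $j_{g'}\ge b$ and $i_{g'}\le i_g$, if such a cell exists.

**Algorithm 1: Doze, serving a request to page $p$**

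```text
 1  if p has a live item, Remove it
 2  if admission is optional, Insert an item for p
 3  while the state is unsafe do                       (one round)
 4      e* ← minimum price of an eligible cell
 5      draw λ with Pr[λ ≥ e* + u] = 2^(−u) for u = 0, 1, 2, ...
 6      Tick each eligible cell of price at most λ: first the awake
        cells, then the sleeping ones by nondecreasing cost class
 7  if the backup exists and the cell of a₀ is empty,
        give the backup quota 1 for Lines 8–9
 8  while the cache overflows do
 9      pick a list U_g with a resident exposed item, and evict
        its first resident item
10  if admission is mandatory, Insert an item for p
```

**Algorithm Steps.** The cells to tick are fixed at the start of each round. The order in Line 6 ensures that no cell is woken while its tick is pending. Under mandatory admission, Line 8 counts $p$ as cached. Under optional admission, evicting or retiring the new item means that $p$ is not kept.

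The live items, the old lists *as sets*, and the heights are determined by the requests and the draws in Line 5. We call their evolution the *control history*. It is independent of the list orders and the sampling seeds.

### 4.2 Serving Requests in Constant Time

**Lemma 4.1.** *After every operation:*

1. *A nonempty cell has $w_g\le|U_g|$, and an empty cell has $z_g\le0$.*
2. *Every sleeping cell is nonempty, except possibly the requested page's cell between Remove and Insert.*
3. *The live items have total size at most $3k$.*

*Proof.* A weight of at least one is a power of two. A deletion can therefore violate $w_g\le|U_g|$ only when $|U_g|=w_g$. If $w_g\ge2$, the resulting descent restores the inequality. If $w_g=1$, the phase ends. A tick raises a weight above one only when the new weight fits in $U_g$. Every phase ends with $z_g\le0$, so the next phase starts with $w_g\le1$. This proves (1).

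A cell falls asleep only through Remove, and an item is inserted into that cell during the same request. Retirement leaves a cell awake. This proves (2).

The condition $\Delta\le k$ ensures $s(S)\le2k$ at the end of each request. The next request adds at most $k$, proving (3). ∎

**Lemma 4.2.** *On $n$ requests there are at most $4n$ ticks, $4n$ rounds, and $2n/\rho$ shifts.*

*Proof.* Since $z_g\le|U_g|$, the sum of heights is always at most $n$. It starts at zero. Descents lower it by at most $n$ in total. So do retirements, because each lowers it by at most the number of items retired. Every non-retiring tick raises the sum, so there are at most $3n$ such ticks. There are at most $n$ retiring ticks, and each round contains a tick.

For shifts, let $r_g=(-z_g)\bmod\rho$ if $z_g\le0$, and let $r_g=0$ otherwise. Initially $r_g=0$. Only a descent can raise $r_g$, and it does so by at most one. A downward shift is a descent that takes $r_g$ from $\rho-1$ to $0$. Hence there are at most $n/\rho$ downward shifts.

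The quantity $\min\{0,\log w_g\}$ starts at zero. A downward shift lowers it by one, and every other shift raises it by at least one. Thus there are at most $n/\rho$ other shifts. ∎

**Proposition 4.3.** *Doze serves every request within capacity $k$.*

*Proof.* By Lemma 4.2, the rounds terminate in a safe state. It suffices to show that the exposed items in Line 8 have total size at least $\Delta$. Then the cache cannot overflow once all of them are evicted.

By Lemma 4.1, an awake nonempty cell exposes $w_g$ items. Row $j$ has at least $\lfloor M_j/N\rfloor$ selected cells, and at most one is empty. The exposed size is therefore at least $V$.

Suppose $L>0$. If the cell of $a_0$ is nonempty, it exposes an item of size at least $L$. Otherwise all other sleeping cells are nonempty. By Lemma 3.3, either one of size class at least $b$ is selected, or the backup exists. In both cases an item of size at least $L$ is exposed.

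The exposed size is thus at least $\max\{V,L\}\ge\Delta$. ∎

**Theorem 4.4.** *After $O(N^2)$ expected initialization time, Doze serves $n$ requests in $O(n)$ expected time, using $O(k+N^2)$ words. Here $N=O(\log k\cdot\log 2C)$.*

*Proof.* Appendix C implements a shift in $O(\sqrt J+h^4)=O(\rho)$ time. All other work takes $O(1)$ expected amortized time per request, round or tick. Now apply Lemma 4.2. ∎

### 4.3 Bounding the Competitive Ratio

The *charge* of a tick of $g$ is $d_gw_g2^{i_g}$, evaluated before the tick. Let $K$ be the total charge. We first bound $K$ by OPT, and then bound the cost of Doze by $K$.

**Lemma 4.5.** *At the start of every round,*

$$\sum_{g\text{ eligible}}w_g\min\{1,2^{j_g-\delta}\}\le6.$$

*Proof.* First suppose $\Delta>k$. By Lemma 4.1, nonempty cells contribute at most $s(S)/\Delta\le(\Delta+k)/\Delta<2$. At most one eligible cell is empty, and it contributes less than one.

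Otherwise $\Delta>\max\{V,L\}$. Write each sleeping weight as $m_g/N+1/N$. The terms $1/N$ contribute at most $1$. Fewer than $2N$ atoms have size class at least $\delta$, since otherwise $L\ge2^\delta\ge\Delta$. These atoms contribute at most $2$. The awake cells and the remaining atoms contribute at most

$$2^{-\delta}\Big(\sum_{g\text{ awake, nonempty}}w_g2^{j_g}+\sum_{j<\delta}2^j\frac{M_j}N\Big)\le2^{-\delta}\Big(V+2\sum_{j<\delta}2^j\Big)\le3.\qquad∎$$

**Lemma 4.6.** *Let $\Gamma=2\rho h+4\log(3k)+4$. Then $\mathbb E[K]\le24\,\Gamma\cdot\mathrm{OPT}$.*

*Proof.* Whenever $g$ is ticked, give each of its live items a credit of $d_g2^{i_g}$.

*Credit received by one item.* During a phase, the height lies between $-\rho h$ and $\log(3k)$, and there are at most $\log(3k)+1$ descents. Waking only raises the height. The strides of the phase's ticks, including a possible retiring tick, therefore sum to at most

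$$\rho h+2\log(3k)+2=\Gamma/2.$$

An item is live in at most two phases. Its total credit is thus at most $\Gamma$ times its cost.

Call an item created at request $t$ *dropped* if its page is absent from OPT's cache after some request $t'\ge t$ that precedes the page's next request. Each dropped item, other than a page's last item, is followed by a miss of OPT on that page. The first request to the page also misses. Hence dropped items have total cost at most OPT, and their total credit is at most $\Gamma\cdot\mathrm{OPT}$.

*Charge and credit in one round.* Condition on the history before the round. An eligible cell is ticked with probability

$$2^{e^*-e_g}=\frac{2^{e^*}}{d_g2^{i_g}}\min\{1,2^{j_g-\delta}\}.\tag{3}$$

By Lemma 4.5, the expected charge is at most $6\cdot2^{e^*}$.

Let $Q$ be the set of live items whose pages OPT does not hold after the current request. These items are dropped, and their total size is at least $\Delta$. Under mandatory admission, this uses that OPT holds the requested page, which has no live item during the round.

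An item $q$ of size class $j(q)$ has size less than $2^{j(q)+1}$, and $2^\delta<2\Delta$. Therefore

$$\sum_{q\in Q}\min\{1,2^{j(q)-\delta}\}\ge\frac14.$$

By (3), the expected credit given to $Q$ is at least $2^{e^*}/4$.

In each round, the expected charge is thus at most $24$ times the expected credit to dropped items. Summing over the at most $4n$ rounds proves the lemma. ∎

**Lemma 4.7.** *Conditioned on any control history, the expected cost of Doze is $O(K+\rho D)$.*

*Proof.* Every repeated miss is charged to a retirement or to an item ceasing to be exposed. A potential on the heights and the stability bounds of Section 3 pay for these events. Appendix B gives the details. ∎

Combining Lemmas 4.6 and 4.7 with (1) and $D\le\mathrm{OPT}$ gives the main guarantee.

**Theorem 4.8.** *Under either admission rule, $\mathbb E[\mathrm{Doze}]\le O(\Lambda)\cdot\mathrm{OPT}$ on every input. In particular, Doze is $O(\log k)$-competitive when costs have $\operatorname{polylog}(k)$ bits.*

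### 4.4 Preserving 1-Consistency and Smoothness

Let A be any online algorithm that reports its loads and evictions. It may use predictions and randomness in any way. Doze&A simulates both A and Doze on page names. Let $A_t$ and $R_t$ be their respective costs through request $t$, and put $\beta=2+\lceil6/\varepsilon\rceil$.

**Algorithm 2: Doze&A**

```text
 1  leader ← A
 2  for t = 1, ..., n do
 3      advance both simulations on p_t
 4      if A_t > 2β R_t then leader ← Doze
 5      if A_t ≤  β R_t then leader ← A
 6      cache ← (cache ∪ {p_t}) ∩ (leader's cache)
```

Switching on cumulative costs is a standard technique [14, 24], and a trade-off between $1+\varepsilon$ and $O(1/\varepsilon)$ appears for $k$-server in [11]. Recent exactly consistent combiners compute prefix optima or work functions [10, 22]. Here the simulated cost $R_t$ is enough to certify that A is suboptimal.

**Theorem 4.9.** *For every A, every $\varepsilon\in(0,1]$, and every outcome of the random choices,*

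$$\mathrm{Doze\&A}-\mathrm{OPT}\le(1+\varepsilon)(\mathrm A-\mathrm{OPT})\qquad\text{and}\qquad\mathrm{Doze\&A}\le(2\beta+6)\,\mathrm{Doze}.$$

*Consequently, Doze&A is $O(\Lambda/\varepsilon)$-robust. After initialization, it adds $O(1)$ expected amortized time per request to the running time of A.*

*Proof.* Consider a maximal interval with one leader, starting at request $t$. Once a page is requested in this interval, the real cache holds it exactly when the leader does. Any additional miss is therefore the first request in the interval to a page that the leader held after request $t-1$. Doze has already paid for all such pages, so these misses cost at most $R_{t-1}$.

The first leader is A, because $A_1=R_1$. If the leader never changes, the real cache always equals A's cache, and both bounds hold.

Otherwise, let $\tau$ be the last request led by Doze. Between a switch to Doze and the next switch back, $R_t$ more than doubles. Hence it more than doubles over any two consecutive switches. The additional misses caused by switches up to time $\tau$ cost at most $4R_\tau$. A possible switch at $\tau+1$ adds at most $R_\tau$. Doze's own cost while leading is also at most $R_\tau$.

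Whenever A leads, $A_t\le2\beta R_t$. It follows that

$$\mathrm{Doze\&A}\le\min\{A_n,2\beta R_n\}+6R_\tau.\tag{4}$$

This proves the second bound.

For the first, consider the feasible schedule that follows Doze through $\tau$ and follows A afterwards. By the first paragraph,

$$\mathrm{OPT}\le2R_\tau+A_n-A_\tau.$$

Since Doze leads at $\tau$, we have $A_\tau>\beta R_\tau$. Thus

$$A_n-\mathrm{OPT}>(\beta-2)R_\tau\ge6R_\tau/\varepsilon.$$

Substituting into (4) gives the first bound.

To implement Line 6, keep for each simulation a list of the pages that are in the real cache but not in that simulation's cache. Each load or eviction updates these lists with $O(1)$ dictionary operations. Each of the three caches makes at most $n$ loads and $n$ evictions. The time bound now follows from Theorem 4.4. ∎

**Corollary 4.10.** *If A is $1$-consistent, so is Doze&A. If $\mathbb E[\mathrm A]\le\mathrm{OPT}+f(\eta)$ for some measure $\eta$ of prediction error, then $\mathbb E[\mathrm{Doze\&A}]\le\mathrm{OPT}+(1+\varepsilon)f(\eta)$.*

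### 4.5 Applications

Theorem 4.9 does not depend on the type of prediction. It applies to learned policies for variable-size objects, such as LRB [23], and to weighted paging algorithms with predictions [4, 18]. Under optional admission, it also covers policies with an admission filter, such as TinyLFU [13]. In each case, the asymptotic running time of the base policy is preserved in the expected amortized sense.

The base policy need not use predictions. For fixed $\varepsilon$ and polynomially bounded costs, Doze&GreedyDual-Size never costs more than $1+\varepsilon$ times GreedyDual-Size. Its competitive ratio is $O(\log k)$ instead of $k$.

## 5 Conclusion

Generalized caching admits the optimal order of competitive ratio in constant expected amortized time per request. As a result, learned policies with sizes, costs and admission decisions can be made robust with constant overhead while keeping $1$-consistency and smoothness.

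Our results are theoretical. We have not evaluated Doze experimentally, and its proven constants are much larger than those of Guard for uniform pages. Two questions remain: (1) whether the term $(\log\log C)^5$ can be removed for extremely large costs while keeping constant time; and (2) whether weighted paging admits ratio $O(\log k)$ with constant *worst-case* time per request.

# Appendix

## A Proof of Lemma 3.2

**Selection probabilities.** We show by downward induction that $a_u$ is uniform on $T_u$. This holds for $u=I$.

An atom of $T_u\setminus Z_u$ belongs to $T_{u+1}$, and it equals $a_u$ exactly when it equals $a_{u+1}$. This has probability $1/N$. The remaining probability is $|Z_u|/N$. It is spread uniformly over $Z_u$, because the priorities in class $u$ are independent of $a_{u+1}$. This completes the induction.

An atom of cost class $i$ occurs in the chain only if it equals $a_i$. Hence $g$ is selected with probability at most $m_g/N$.

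**Stability.** Change $m_g$ by one, and use primes for the resulting sets and atoms. Nothing changes for $u>i_g$. For $u\le i_g$,

$$|T_u\setminus T'_u|=|T'_u\setminus T_u|\le1.$$

Suppose $a_{u+1}=a'_{u+1}$ but $a_u\ne a'_u$. We claim that

$$a_u\in T_u\setminus T'_u\quad\text{or}\quad a'_u\in T'_u\setminus T_u.\tag{5}$$

The common atom $a_{u+1}$ cannot lie in both $T_u$ and $T'_u$, since both chains would keep it. If it lies in exactly one, that chain keeps it, and (5) holds.

If it lies in neither, then $a_u$ and $a'_u$ have the highest priorities in $Z_u$ and $Z'_u$, respectively. The one with higher priority cannot belong to the other set. As it has cost class $u$, (5) holds again.

By uniformity, (5) has probability at most $2/N$. If $u$ is the largest index at which the chains differ, then at most one cell in each cost class $v\le u$ ceases to be selected, and none in a higher class does. These cells have total nominal cost less than $2^{u+1}$. The expected cost is therefore at most

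$$\sum_{u\le i_g}\frac2N\,2^{u+1}\le\frac{8\cdot2^{i_g}}N.\qquad∎$$

## B Proof of Lemma 4.7

Fix the control history. The list orders and sampling seeds remain independent and uniform. Define

$$P=\sum_{\text{descents}}w_g2^{i_g},\qquad F=\sum_{\text{wakes}}\rho\,2^{i_g},$$

where $g$ is the affected cell and its weight is taken before the operation.

### B.1 Paying for Descents and Wakes

A descent or tick of $g$ contributes at least $2^{i_g}/N$ to $P+K$. It wakes at most $N$ cells. By (2), each of them contributes at most $2^{i_g}/(4N^2)$ to $F$. Hence

$$F\le(P+K)/4.\tag{6}$$

Consider the potential

$$\Phi=\sum_g2^{i_g}\varphi(z_g),\qquad\varphi(z)=\sum_{u=-\rho h+1}^{z}w(u),$$

where the first sum is over cells that have ever received an item. Note that $0\le\varphi(0)\le2\rho$. The potential changes as follows.

- First insertions into cells add at most $2\rho D$ in total.
- A tick adds at most twice its charge, because $w(z_g+d_g)\le2w(z_g)$ and retirement does not raise the height.
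- A wake adds at most $2\rho\,2^{i_g}$.
- A descent subtracts exactly $w_g2^{i_g}$.

Thus $P+\Phi_{\rm end}\le2\rho D+2K+2F$. Substituting (6) gives

$$P+2\Phi_{\rm end}\le4\rho D+5K.\tag{7}$$

So $P$, $F$ and $\Phi_{\rm end}$ are all $O(K+\rho D)$.

### B.2 Paying for Misses

First requests cost $D$. On any other miss, the page's previous item was retired or was evicted in Line 9. In the latter case it was exposed when evicted, and it ceases to be exposed no later than its removal.

True costs are less than twice nominal costs. It therefore suffices to bound the expected nominal cost of the following five kinds of event. They include every retirement and every way an item can cease to be exposed.

**1. Retirements.** A retiring tick retires fewer than $2w_g$ items. The total is at most $2K$.

**2. Requests to exposed items.** By Lemmas 3.1 and 3.2, the expected quota of $g$ is at most $2w_g$, and it is zero at height $-\rho h$. The order of $U_g$ is uniform and independent of the quota. An item removed from $U_g$ is therefore exposed with probability at most $2w_g/|U_g|$.

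Divide each phase into *stages*, during which $u=\lfloor\log|U_g|\rfloor$ is constant. The operation that ends a stage belongs to that stage. A stage contains at most $2^u$ removals from $U_g$, each made when $|U_g|\ge2^u$.

Let $z$ be the height just before the operation that ends the stage, or the final height if the stage never ends. The height does not decrease in the stage before this point. If $z=-\rho h$, the stage contributes nothing. Otherwise it contributes at most $2w(z)2^{i_g}$ in expectation, and we account for $w(z)2^{i_g}$ as follows.

- If a removal ends the stage, it is that descent's term in $P$.
- If a retirement ends the stage, it is that tick's charge.
- If the stage never ends, it is at most the cell's term in $\Phi_{\rm end}$.

Each term is used once, so the total is at most $2(P+K+\Phi_{\rm end})$.

**3. Quota reductions of awake cells.** A descent of an awake cell ends the exposure of at most $w_g$ of its items. This includes the descent that puts it to sleep. The total is at most $P$.

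**4. Loss of selection.** A shift of $g$ changes $m_g$ by at most $Nw_g$, where $w_g$ is the old weight. For the analysis, make this change one atom at a time. By Lemmas 3.1 and 3.2, the cells that cease to be selected have expected nominal cost at most $10w_g2^{i_g}$. Each of them exposed at most one item. Summing over ticks, descents and wakes gives at most $10(K+P+F)$.

**5. Expiry of a backup quota.** Line 7 applies only if the requested page's cell $g$ is asleep and empty, and $a_0$ belongs to it. Given the control history, this has probability at most $m_g/N=w_g-1/N$. The backup exposes one item, of nominal cost at most $2^{i_g}$. The expected contribution is thus zero at the minimum height and at most $w_g2^{i_g}$ otherwise.

If $g$ was ticked during this request, then $w_g2^{i_g}$ is at most twice the charge of its last tick. If it was not ticked and is above the minimum height, then removing its only item in Line 1 was a descent. That descent contributed at least $w_g2^{i_g}$ to $P$. The total is at most $2K+P$.

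Adding the five bounds, the conditional expected cost is $D+O(K+P+F+\Phi_{\rm end})$. By (6) and (7), this is $O(K+\rho D)$. ∎

## C Implementation and Proof of Theorem 4.4

Every bitmap below has $O(I+J)$ bits and fits in $O(1)$ words. It therefore supports updates and successor searches in constant time.

### C.1 Items and Evictions

A dictionary maps pages to their live items. The lists $U_g$ and $Y_g$ are doubly linked. Each item takes part in at most one shuffle, one eviction in Line 9, and one removal or retirement. This work takes $O(1)$ expected amortized time per request.

The evicted items of $U_g$ always form a prefix of the list. We store the length of that prefix and a pointer to the first resident item. We also keep a doubly linked list of the nonempty cells whose prefix is shorter than their quota. Membership is updated in constant time whenever a cell's list or quota changes. Line 9 then takes constant time per eviction.

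The deficit, the resident size, and the first sum in $V$ are running totals. The second sum in $V$, the value $L$, the samples and the backup change only at shifts. Thus the safety test and Line 7 take constant time.

### C.2 Finding the Cells to Tick

Line 5 takes $O(1)$ expected coin flips.

**Awake cells.** In an unsafe state, $\Delta>k$ or $\Delta>V$. In either case, every awake nonempty cell has $2^{j_g}<\Delta$, so its price is $i_g-j_g+\delta$. Keep these cells in buckets indexed by $i_g-j_g$, with a bitmap of the nonempty buckets. This gives their minimum price in constant time, and lists those of price at most $\lambda$ in constant time per cell.

**Sleeping cells.** Keep a bitmap of the sleeping cells in each row. Let $\mu_j$ be their least cost class in row $j$, or $\infty$ if there are none. The minimum price of a sleeping cell is

$$\log\rho+\min\Big\{\min_{j\ge\delta}\mu_j,\ \ \delta+\min_{j<\delta}(\mu_j-j)\Big\}.$$

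This requires one suffix minimum and one prefix minimum. Split each of the two arrays into blocks of length $\lceil\sqrt J\rceil$. Store prefix and suffix minima, with their locations, within each block and over the block minima. A query takes $O(1)$ time, and an update takes $O(\sqrt J)$ time.

To list the sleeping cells of price at most $\lambda$, repeatedly extract a minimum, and afterwards restore the extracted cells. Then sort them by cost class. This takes $O(1)$ time per round and $O(\sqrt J+h)$ time per listed cell. Every listed cell is shifted by its tick, so the latter time is charged to that shift.

### C.3 Updating the Samples

We maintain the following structures.

- A two-dimensional Fenwick tree on the values $m_g$. It supports updates and rectangle sums in $O(h^2)$ time.
- For each cell and each $m<N$, the atom of highest priority among its first $m$ atoms. These values are computed at initialization.
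- For each cost class, a segment tree over size classes. It returns the present atom of highest priority in a range of cells, and supports updates, in $O(h)$ time.
- For each cost class, a list of its sleeping cells, together with a bitmap of the classes whose list is nonempty.

We store $a_u$ only for $u=I$ and for classes with a sleeping cell. In every other class, $a_u=a_{u+1}$. The lists and the bitmap also find the cells to wake in constant time each.

**Only $O(h)$ classes are affected.** A shift of $g$ leaves both samples unchanged in cost classes above $i_g$. Before a descent or tick shifts $g$, rule (2) wakes all sleeping cells of cost class at most $i_g-\log(4\rho N^2)$. By (1), only $O(h)$ classes at or below $i_g$ can still contain sleeping cells. If the shift is itself a wake, all cheaper cells are already awake, so only class $i_g$ is affected.

**Row sampling.** At most $O(h)$ cells in row $j_g$ need to be reconsidered. One rectangle sum gives the interval of positions of each. The total time is $O(h^3)$.

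**Chain sampling.** Process the affected classes in decreasing order. The test $a_{u+1}\in T_u$ takes $O(1)$ rectangle sums.

The set $Z_u$ is an initial segment of the class-$u$ atoms in the ranking. It consists of all atoms above some size class and a prefix of the atoms of one further cell. Binary search finds this boundary with $O(h)$ rectangle sums. The segment tree and the precomputed values then give the atom of highest priority in $Z_u$. This takes $O(h^3)$ time per class and $O(h^4)$ time per shift.

**Remaining quantities.** Binary search finds $b$ and $L$ in $O(h^3)$ time. The change to $V$ concerns one cell and one row. To find the backup, temporarily delete the cell of $a_0$ from the structure of Section C.2 and query $\min_{j\ge b}\mu_j$. This takes $O(\sqrt J)$ time.

A shift therefore takes $O(\sqrt J+h^4)=O(\rho)$ time. By Lemma 4.2, all shifts take $O(n)$ time in total, and all other work takes $O(n)$ expected time.

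There are $O(N^2)$ possible atoms, so initialization takes $O(N^2)$ expected time and space. By Lemma 4.1, there are at most $3k$ live items. The total space is $O(k+N^2)$ words. ∎
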